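# Minimum-Residual Memory AMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal damping makes the state evolution of any memory approximate message passing (MAMP) algorithm converge. The limit, however, need not solve the fixed-point equation of the algorithm that was damped. This paper determines how nearly a MAMP message can solve that equation, for right-orthogonally invariant sensing matrices and an arbitrary separable Lipschitz denoiser. The minimum residual is an explicit integral involving the covariance map of the given algorithm and the limiting variance of Bayes-optimal orthogonal/vector AMP. It is approached by a minimum-residual MAMP (MR-MAMP), which uses a smoothed denoiser and damping of length three, and whose covariance about its own output is L-banded. After a Bayes-optimal warm start, the optimum is found for every number $t$ of iterations. At a fixed point of state evolution, a stability index $\Lambda$ separates three regimes. For $\Lambda<1$, memory cannot improve the geometric rate of the undamped iteration. For $\Lambda=1$ and a smooth denoiser, it improves the residual from order $t^{-1}$ to order $t^{-3}$, with a sharp constant given by an elliptic integral. For $\Lambda>1$, every MAMP has a positive residual floor, which is cubic in $\Lambda-1$ near the threshold.

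## I. Introduction

We consider the recovery of $\boldsymbol x\in\mathbb R^N$ from $\boldsymbol y=\boldsymbol{Ax}+\boldsymbol n$, where $\boldsymbol A$ is a known random matrix, $\boldsymbol n$ is Gaussian noise, and $N\to\infty$. One iteration of a message passing algorithm is a map $\boldsymbol r\mapsto T(\boldsymbol r)$. Two things are wanted of the final message. Its error should be Gaussian, so that state evolution describes it. It should also solve $\boldsymbol r=T(\boldsymbol r)$, the equation that defines the intended estimator. This paper measures the conflict between the two requirements.

### A. Background

Orthogonal/vector AMP (OAMP/VAMP) [3], [4] extends AMP [2] to right-orthogonally invariant matrices. It keeps the input and output errors of each local processor orthogonal, which makes the messages asymptotically Gaussian. Memory AMP (MAMP) [5] lets the processors use all earlier messages under the same constraint.

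Building on [5] and [6], Liu, Huang, Yang, Zhang and Kurkoski [1] showed that optimal damping turns any MAMP into a sufficient-statistic MAMP (SS-MAMP). Its error covariance matrices are L-banded, meaning that entry $(i,j)$ depends only on $\max(i,j)$. As a consequence, its state evolution converges.

### B. Motivation and Related Works

The guarantee in [1] does not identify the limit. Damping can converge by giving new messages vanishing weight, while $T(\boldsymbol r)$ stays far from $\boldsymbol r$. The distinction matters when the denoiser is not Bayes-optimal. For VAMP with a proximal denoiser, for example, $\boldsymbol r=T(\boldsymbol r)$ is the stationarity condition of the penalized least-squares problem [4].

For undamped iterations, the obstacle is the de Almeida–Thouless instability. Bolthausen [7] analyzed it for the Sherrington–Kirkpatrick model, and Takahashi and Kabashima [8] derived it for mismatched VAMP. Damping filters that stabilize finite VAMP instances are designed in [9]. These works treat particular iterations. To our knowledge, the best residual over all memory schemes has not been studied.

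### C. Contributions

We answer the following question.

- How nearly can a MAMP message solve the fixed-point equation of a given OAMP/VAMP algorithm, and how quickly?

Let $\tau$ be the message variance, $\psi$ the covariance map of the given algorithm, and $\beta<\tau$ the limiting variance of Bayes-optimal OAMP/VAMP (BO-OAMP/VAMP). The results are as follows.

- The residual $\frac1N\|\boldsymbol r_t-T(\boldsymbol r_t)\|^2$ of every MAMP is at least the value $R_t$ of a $t$-dimensional minimization. MR-MAMP comes arbitrarily close to $R_t$ in $t$ iterations after a BO-OAMP/VAMP warm start (Theorem 1).

- With no limit on the number of iterations, the minimum residual is (Theorem 2)
$$
R_\infty=\int_\beta^\tau\Big(\sqrt{\max\{\ell,\psi'(q)\}}-1\Big)^2dq,\qquad \ell=\inf_{\beta<q\le\tau}\frac{\psi(q)-\beta}{q-\beta}.\tag{1}
$$

- At a fixed point of state evolution, put $\Lambda=\psi'(\tau)$ and $c=\psi''(\tau)$. The residuals compare as in the table, whose last two rows assume $c<\infty$ (Theorem 3 and Corollary 2).

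| Regime | Undamped iteration | Optimum |
|---|---|---|
| $\Lambda<1$ | $\Lambda^{t+o(t)}$ | $\Lambda^{t+o(t)}$ |
| $\Lambda=1$ | $4/(ct)$ | $2K^4/(3ct^3)$, with $K\approx2.3210$ |
| $\Lambda\downarrow1$, $t=\infty$ | $4(\Lambda-1)/c$ | $(\Lambda-1)^3/(12c)$ |

The lower bounds allow arbitrary denoisers, spectral filters, memory and Gaussian dither. They concern MAMP messages, and do not apply to outputs that give up orthogonality. The model is real-valued, and $N\to\infty$ is always taken first.

### D. Connection to Existing Work

*Connection to SS-MAMP [1]:* The damping in [1] minimizes the distance to $\boldsymbol x$, and makes the errors about $\boldsymbol x$ L-banded. MR-MAMP minimizes the residual, and makes the errors about its final message L-banded. Lemmas 2 and 3 extend the orthogonality argument of [1] to the messages of other algorithms. They are a covariance form of the optimality of Bayes-optimal message passing [10]–[12], and we do not claim that principle as new.

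*Connection to spin-glass optimization [13]–[17]:* Building an output from orthogonal increments is an idea of Subag [13] and Montanari [14], developed in [15]. A preliminary fixed-point stage appears in [16], and in a planted model in [18]. The cross term in (1) has the same form as the algorithmic threshold of spherical spin glasses [16], [17]. Those works optimize an energy. Here the map $T$ need not come from an energy, and the Bayes variance $\beta$ enters because $\boldsymbol x$ is unknown. We also obtain the optimum at each finite $t$ and its critical asymptotics.

*Connection to fixed-point acceleration [19]:* For nonexpansive maps, the optimal worst-case squared residual has order $t^{-2}$. Theorem 3(b) is an average-case counterpart for marginally stable message passing.

### E. Notation

Bold letters denote vectors and matrices, and scalar functions act entrywise on vectors. For scalar random variables, $\langle F,G\rangle=\mathbb E\{FG\}$ and $\|F\|^2=\langle F,F\rangle$. The variable $Z$ is standard Gaussian and independent of everything else. A term $o_P(1)$ tends to zero in probability as $N\to\infty$. Constants $C$ depend only on the model and on the fixed triple $(h,\phi,\tau)$ of Section II-C.

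### F. Paper Outline

Section II gives the preliminaries. Section III establishes the sufficient-statistic structure shared by all MAMP algorithms. Section IV constructs MR-MAMP and proves its optimality. Sections V and VI evaluate the limit and the speed of convergence. Section VII gives an example.

## II. Preliminaries

### A. Problem Formulation

**Assumption 1.** The entries of $\boldsymbol x$ are IID copies of a variable $X$ with mean zero and variance one. For each $u>0$, the posterior mean $\eta_u(r)=\mathbb E\{X\mid X+\sqrt uZ=r\}$ is Lipschitz. The noise $\boldsymbol n\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I)$ is independent of $\boldsymbol x$, and $\sigma>0$.

**Assumption 2.** We have $\boldsymbol A=\boldsymbol{U\Sigma V}^{\rm T}$, where $\boldsymbol U$ and $\boldsymbol\Sigma$ are deterministic, and $\boldsymbol V$ is Haar orthogonal and independent of $(\boldsymbol x,\boldsymbol n)$. The eigenvalues of $\boldsymbol W=\boldsymbol A^{\rm T}\boldsymbol A$ are bounded by a constant $\lambda_{\max}$. Their empirical law converges to $\mu\ne\delta_0$.

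### B. Memory AMP

Let $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ be standard Gaussian dither vectors, independent of each other and of the model. Starting from $\boldsymbol x_1=\boldsymbol 0$, consider
$$
\boldsymbol r_t=h_t(\boldsymbol W)\boldsymbol A^{\rm T}\boldsymbol y+\sum_{i\le t}p_{t,i}(\boldsymbol W)\boldsymbol x_i+\sum_j\rho_{t,j}\boldsymbol\xi_j,\qquad
\boldsymbol x_{t+1}=\phi_t(\boldsymbol r_1,\dots,\boldsymbol r_t).\tag{2}
$$
Here $\phi_t$ is Lipschitz, the sequence $\rho_t$ is finitely supported, and the continuous filters satisfy
$$
\lambda h_t(\lambda)+\sum_ip_{t,i}(\lambda)=1,\qquad \int p_{t,i}\,d\mu=0.\tag{3}
$$
None of these objects depends on $N$.

We place the state evolutions of all such processes on one probability space. Let $\Omega$ be generated by $X$ and an independent IID standard Gaussian sequence. Let $\mathcal G$ be the closed linear span of that sequence. The Hilbert space
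$$
\ell^2\ \oplus\ L^2(\sigma^2\lambda\,d\mu)\ \oplus\ \big(L^2(\mu)\otimes L^2(\Omega)\big)
$$
is separable, so it has a linear isometry into $\mathcal G$. Fix one, and write $[\rho,h,\Phi]$ for the image of $(\rho,h,\Phi)$. These images are jointly Gaussian and independent of $X$, and
$$
\big\langle[\rho,h,p\otimes F],[\tilde\rho,\tilde h,\tilde p\otimes\tilde F]\big\rangle=\rho^{\rm T}\tilde\rho+\sigma^2\!\int\!\lambda h\tilde h\,d\mu+\langle F,\tilde F\rangle\!\int\! p\tilde p\,d\mu.\tag{4}
$$
Put $F_1=-X$ and
$$
G_t=\Big[\rho_t,\ h_t,\ \sum_{i\le t}p_{t,i}\otimes F_i\Big],\qquad F_{t+1}=\phi_t(X+G_1,\dots,X+G_t)-X.\tag{5}
$$

**Definition 1 (Memory AMP).** The process (2)–(3) is a MAMP if $\langle F_{t+1},G_i\rangle=0$ for all $i\le t$. We call $\boldsymbol r_t$ a *message*, $G_t$ its *error*, and $\|G_t\|^2$ its *variance*.

These are the conditions produced by the orthogonalization in [1, Lemma 3]. Damping, that is, taking an affine combination of messages, preserves the form (2)–(3). Each $F_{t+1}$ is orthogonal to all of $\mathcal G$, because an element of $\mathcal G$ orthogonal to $G_1,\dots,G_t$ is independent of $F_{t+1}$.

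**Lemma 1 (State Evolution).** For a MAMP and fixed $t$, the empirical law of the rows of $(\boldsymbol x,\boldsymbol r_1,\dots,\boldsymbol r_t)$ converges in probability, in 2-Wasserstein distance, to the law of $(X,X+G_1,\dots,X+G_t)$.

*Proof:* This is the known state evolution of MAMP. Appendix A derives the present form from [20]. ∎

### C. Residual and Covariance Map

Fix a continuous filter $h$ such that $p(\lambda)=1-\lambda h(\lambda)$ has $\int p\,d\mu=0$. Fix a variance $\tau>0$ and a Lipschitz function $\phi$ with $\mathbb E\{\phi'(X+\sqrt\tau Z)\}=0$. The given algorithm, with its parameters frozen at variance $\tau$, is
$$
T(\boldsymbol r)=\gamma(\boldsymbol y,\phi(\boldsymbol r)),\qquad \gamma(\boldsymbol y,\boldsymbol u)=h(\boldsymbol W)\boldsymbol A^{\rm T}\boldsymbol y+p(\boldsymbol W)\boldsymbol u .
$$

**Definition 2 (Residual).** We write ${\rm res}(\boldsymbol r)=\frac1N\|\boldsymbol r-T(\boldsymbol r)\|^2$.

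Let $\kappa=\int p^2d\mu$. For $0\le q\le\tau$, define the smoothed denoiser and the covariance map by
$$
\phi^{(q)}(r)=\mathbb E\{\phi(r+\sqrt{\tau-q}\,Z)\},\qquad
\psi(q)=\sigma^2\!\int\!\lambda h^2d\mu+\kappa\,\big\|\phi^{(q)}(X+\sqrt qZ)-X\big\|^2 .
$$
The variance $\tau$ is a fixed point of state evolution when $\psi(\tau)=\tau$.

Expand $\phi(X+\sqrt\tau Z)-X$ in Hermite polynomials of $Z$. This shows that $\psi$ is a power series with nonnegative coefficients, and that
$$
\Lambda:=\psi'(\tau)=\kappa\,\mathbb E\{\phi'(X+\sqrt\tau Z)^2\}.
$$
We exclude the trivial case $\Lambda=0$. Then $\phi$ is not affine, since its mean derivative is zero. Hence $\psi$ is strictly convex, and $\psi'>0$ on $(0,\tau]$. If $\phi'$ is Lipschitz, then $\psi''(\tau)<\infty$.

## III. A Sufficient Statistic for Every MAMP

In this section, we show that all MAMP errors have a common Gaussian component. We then split the remainder according to the iteration at which it becomes available.

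### A. The Bayes-Optimal Message

**Definition 3 (Domination).** For $B,G\in\mathcal G$, we say that $B$ *dominates* $G$ if $\langle G,B\rangle=\|B\|^2$.

This is the L-band condition of [1]. It says that $G-B$ is independent of $(X,B)$, so that $X+B$ is a sufficient statistic.

Let $B\in\mathcal G$ have variance $u>0$. Put $m(u)=\|\eta_u(X+B)-X\|^2\in(0,u)$ and $v=um(u)/(u-m(u))$. One iteration of BO-OAMP/VAMP maps $B$ to $\mathcal B(B)=[0,\hat h,\hat p\otimes\hat F]$, where
$$
\hat F=\frac{u\,(\eta_u(X+B)-X)-m(u)B}{u-m(u)},\qquad \hat h(\lambda)=\frac{1}{\varepsilon(\sigma^2+v\lambda)},\qquad \hat p=1-\lambda\hat h .
$$
The constant $\varepsilon$ is chosen so that $\int\hat p\,d\mu=0$. Since $\langle\eta_u(X+B)-X,B\rangle=m(u)$, we have $\hat F\perp\mathcal G$.

The errors of BO-OAMP/VAMP are $B_1=[0,\hat h,\hat p\otimes(-X)]$, with $v=1$, and $B_{s+1}=\mathcal B(B_s)$. Write $\beta_s=\|B_s\|^2$.

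**Lemma 2 (Domination is Preserved).** Let $B\neq0$ dominate $G_1,\dots,G_k$. Let $F_i=\varphi_i(X+G_1,\dots,X+G_k)-X$ be finitely many square-integrable variables orthogonal to $\mathcal G$. If $\tilde h$ and $\{p_i\}$ satisfy (3), then $\mathcal B(B)$ dominates $G=[\rho,\tilde h,\sum_ip_i\otimes F_i]$.

*Proof:* The differences $G_j-B$ are jointly independent of $(X,B)$. So $\eta_u(X+B)-X$ is orthogonal to $F_i+X$, and its inner product with $F_i$ is $m(u)$. As $F_i\perp B$, we get $\langle\hat F,F_i\rangle=v$. By (3) and (4),
$$
\langle\mathcal B(B),G\rangle=\sigma^2\!\int\hat h\,d\mu+\int(v\hat p-\sigma^2\hat h)\sum_ip_i\,d\mu=\sigma^2\!\int\hat h\,d\mu,
$$
because $v\hat p-\sigma^2\hat h=v-1/\varepsilon$ is constant. The same calculation applies to $G=\mathcal B(B)$, so the right side equals $\|\mathcal B(B)\|^2$. ∎

**Lemma 3 (Common Sufficient Statistic).** The errors $B_s$ converge in $L^2$ to a limit $B$ of variance $\beta>0$. Moreover, $\mathcal B(B)=B$, and $B$ dominates the error of every MAMP message.

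*Proof:* By Lemma 2 and induction, $B_s$ dominates $B_1,\dots,B_s$. Thus $\|B_i-B_s\|^2=\beta_i-\beta_s$ for $i\le s$, and the sequence is Cauchy. Since $\int\lambda\hat h\,d\mu=1$, we have $\beta\ge\sigma^2/\lambda_{\max}$.

The limit dominates each $B_s$, so
$$
\|\eta_{\beta_s}(X+B_s)-\eta_\beta(X+B)\|^2=m(\beta_s)-m(\beta)\to0
$$
by continuity of the MMSE function. The filters $\hat h$ and $\hat p$ depend continuously on $v$. Hence $\mathcal B(B_s)\to\mathcal B(B)$, which gives $\mathcal B(B)=B$. The last claim follows from Lemma 2 by induction along (5). ∎

From now on, $B$ denotes this limit. No message has variance below $\beta$, and **we assume $\tau>\beta$**.

### B. Projection Property

For $G\in\mathcal G$ with variance $q\le\tau$, define
$$
\mathcal T(G)=\big[0,\ h,\ p\otimes(\phi^{(q)}(X+G)-X)\big],\qquad\text{so that}\quad\|\mathcal T(G)\|^2=\psi(q).
$$
The mean derivative of $\phi^{(q)}$ at $X+G$ equals $\mathbb E\{\phi'(X+\sqrt\tau Z)\}=0$. By Stein's lemma, $\phi^{(q)}(X+G)-X\perp\mathcal G$. Lemma 2 then shows that $B$ dominates $\mathcal T(G)$ whenever it dominates $G$. Taking $G=B$ gives $\psi(\beta)\ge\beta$.

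Define closed subspaces of $\mathcal G$ and $\sigma$-fields by
$$
\mathcal G_0=\{[\rho,0,0]:\rho\in\ell^2\}+\mathbb RB,\qquad \mathcal F_k=\sigma(X,\mathcal G_k),
$$
$$
\mathcal G_{k+1}=\big\{[\rho,\tilde h,\Phi]:\ \rho,\tilde h\text{ arbitrary},\ \Phi\in L^2(\mu)\otimes L^2(\mathcal F_k)\big\}.
$$
Since $B=\mathcal B(B)\in\mathcal G_1$, these spaces increase with $k$. By (5) and induction, the $t$-th error of every MAMP lies in $\mathcal G_t$. Let $P_k$ be the orthogonal projection onto $\mathcal G_k$.

**Lemma 4 (Projections are Delayed by One Step).** If $\|G\|^2\le\tau$ and $B$ dominates $G$, then
$$
P_0\mathcal T(G)=B,\qquad P_{k+1}\mathcal T(G)=\mathcal T(P_kG)\quad(k\ge0).\tag{6}
$$

*Proof:* Both $B$ and $\mathcal T(G)$ are orthogonal to the dither variables $[\rho,0,0]$, and $B$ dominates $\mathcal T(G)$. This gives the first identity.

Let $q=\|G\|^2$ and $q'=\|P_kG\|^2$. The Gaussian variable $G-P_kG$ has variance $q-q'$ and is independent of $\mathcal F_k$. Therefore
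$$
\mathbb E\{\phi^{(q)}(X+G)\mid\mathcal F_k\}=\phi^{(q')}(X+P_kG).
$$
By the isometry, $P_{k+1}[0,h,p\otimes F]=[0,h,p\otimes\mathbb E\{F\mid\mathcal F_k\}]$. The second identity follows. ∎

The next lemma transfers statements about $\mathcal T$ to actual messages.

**Lemma 5 (Perturbation).** Let a message $\boldsymbol r$ have error $G'$, and let $G\in\mathcal G$ have variance $q\le\tau$. Let $\chi$ be the mean derivative of $\phi^{(q)}$ at $X+G'$. Then $\tilde{\boldsymbol r}=\gamma(\boldsymbol y,\phi^{(q)}(\boldsymbol r)-\chi\boldsymbol r)$ is a message, and its error $H'$ satisfies
$$
\|H'-\mathcal T(G)\|\le C\|G'-G\|.
$$
If $q=\tau$, then also
$$
\Big|\sqrt{{\rm res}(\boldsymbol r)}-\|G-\mathcal T(G)\|\Big|\le C\|G'-G\|+o_P(1).
$$

*Proof:* Stein's lemma gives the orthogonality in Definition 1, so $\tilde{\boldsymbol r}$ extends the MAMP by one iteration.

Let $L$ be the Lipschitz constant of $\phi$. Put $\Delta F=\phi^{(q)}(X+G')-\phi^{(q)}(X+G)$, so that $\|\Delta F\|\le L\|G'-G\|$. Since $\phi^{(q)}(X+G)\perp\mathcal G$, Stein's lemma gives $\chi\|G'\|^2=\langle\Delta F,G'\rangle$. As $\|G'\|^2\ge\beta$,
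$$
\|\chi(X+G')\|\le L\sqrt{1+1/\beta}\;\|G'-G\|.
$$
The first bound follows from $H'-\mathcal T(G)=[0,0,p\otimes(\Delta F-\chi(X+G'))]$.

For $q=\tau$, we have $T(\boldsymbol r)-\tilde{\boldsymbol r}=\chi\,p(\boldsymbol W)\boldsymbol r$. Lemma 1 gives $\frac1N\|\boldsymbol r-\tilde{\boldsymbol r}\|^2\to\|G'-H'\|^2$. The second bound follows by the triangle inequality. ∎

## IV. Minimum-Residual MAMP (MR-MAMP)

### A. Variance Profiles

**Definition 4 (Profile).** A profile of length $t\ge1$ is a sequence
$$
\beta=q_{-1}\le q_0\le\dots\le q_t=q_{t+1}=\tau .
$$
Its increments are $a_k=\sqrt{q_k-q_{k-1}}$ for $0\le k\le t+1$, and
$$
b_0=0,\qquad b_1=\sqrt{\psi(q_0)-\beta},\qquad b_{k+1}=\sqrt{\psi(q_k)-\psi(q_{k-1})}\quad(1\le k\le t).
$$
Its *cost* is $\sum_k(a_k-b_k)^2$. We define
$$
R_t=\min_{q_0,\dots,q_{t-1}}\ \sum_{k=0}^{t+1}(a_k-b_k)^2.\tag{7}
$$

Appending another copy of $\tau$ leaves the cost unchanged. Hence $R_t$ is nonincreasing, and we write $R_\infty$ for its limit.

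### B. Construction of MR-MAMP

> **MR-MAMP.** Fix a profile with $b_1,\dots,b_t>0$, and put $\zeta_k=a_k/b_k$. Let $\tilde{\boldsymbol r}_0$ be the $S$-th message of BO-OAMP/VAMP, and let $\boldsymbol r_0=\tilde{\boldsymbol r}_0+a_0\boldsymbol\xi_1$. For $k=0,\dots,t-1$, compute
> $$
> \tilde{\boldsymbol r}_{k+1}=\gamma\big(\boldsymbol y,\ \phi^{(q_k)}(\boldsymbol r_k)-\chi_k\boldsymbol r_k\big),\qquad
> \boldsymbol r_{k+1}=\boldsymbol r_k+\zeta_{k+1}(\tilde{\boldsymbol r}_{k+1}-\tilde{\boldsymbol r}_k),\tag{8}
> $$
> where $\chi_k$ is the mean derivative in Lemma 5. The output is $\boldsymbol r_t$.

Each iteration uses the given linear estimator once. The second step of (8) is a damping of length three, with weights $(1,\zeta_{k+1},-\zeta_{k+1})$. The corrections $\chi_k$ vanish as $S\to\infty$.

### C. Optimality

**Theorem 1 (Minimum Residual).** Suppose that Assumptions 1 and 2 hold, $\Lambda>0$ and $\tau>\beta$. Let $t\ge1$.

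(a) If the $t$-th message of any MAMP has variance $\tau_t$, then
$$
\sqrt{{\rm res}(\boldsymbol r_t)}\ \ge\ \sqrt{R_t}-C|\tau_t-\tau|-o_P(1).
$$

(b) For every $\epsilon>0$, there is a profile of length $t$ with the following property. For all large $S$, the output of MR-MAMP has variance within $\epsilon$ of $\tau$ and residual at most $R_t+\epsilon+o_P(1)$.

*Proof:* (a) By Lemma 3, $G_t=B+\sqrt{\tau_t-\beta}\,U$ for a unit vector $U\in\mathcal G_t$ orthogonal to $B$. If $G_t=B$, take a dither variable for $U$. Put $G=B+\sqrt{\tau-\beta}\,U$ and $H=\mathcal T(G)$. Then $\|G-G_t\|\le|\tau_t-\tau|/\sqrt{\tau-\beta}$. By Lemma 5, it suffices to prove $\|G-H\|^2\ge R_t$.

Let $P_{-1}$ be the projection onto $\mathbb RB$, so that $P_{-1}G=P_{-1}H=B$. The numbers $q_k=\|P_kG\|^2$ form a profile of length $t$. By (6), $\|P_0H\|^2=\beta$ and $\|P_{k+1}H\|^2=\psi(q_k)$ for $k\ge0$. With $Q_k=P_k-P_{k-1}$, we thus have $\|Q_kG\|=a_k$ and $\|Q_kH\|=b_k$. Both $G$ and $H$ lie in $\mathcal G_{t+1}$, so
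$$
\|G-H\|^2=\sum_{k=0}^{t+1}\|Q_kG-Q_kH\|^2\ge\sum_{k=0}^{t+1}(a_k-b_k)^2\ge R_t .
$$

(b) Profiles with $b_1,\dots,b_t>0$ are dense, and the cost is continuous. Choose such a profile with cost below $R_t+\epsilon/2$. Let $\Xi=[(1,0,\dots),0,0]$, and consider the ideal version of (8):
$$
H_0=B,\quad G_0=B+a_0\Xi,\quad H_{k+1}=\mathcal T(G_k),\quad G_{k+1}=G_k+\zeta_{k+1}(H_{k+1}-H_k).
$$
We claim that $G_k\in\mathcal G_k$, that $G_k$ has variance $q_k$ and is dominated by $B$, and that $P_kH_{k+1}=H_k$. For $k=0$, this follows from (6).

Assume the claim up to some $k<t$. Then $H_{k+1}-H_k$ lies in $\mathcal G_{k+1}$, is orthogonal to $\mathcal G_k$, and has norm $b_{k+1}$. Hence $G_{k+1}\in\mathcal G_{k+1}$, $P_kG_{k+1}=G_k$, and $\|G_{k+1}\|^2=q_k+a_{k+1}^2=q_{k+1}$. In particular, $B$ dominates $G_{k+1}$. Finally, (6) gives $P_{k+1}H_{k+2}=\mathcal T(G_k)=H_{k+1}$. This proves the claim.

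It follows that
$$
G_t-\mathcal T(G_t)=a_0\Xi+\sum_{k=1}^t(\zeta_k-1)(H_k-H_{k-1})-(H_{t+1}-H_t)
$$
is an orthogonal sum. Its squared norm is the cost of the profile.

Let $G_k'$ and $H_k'$ be the errors of the actual messages $\boldsymbol r_k$ and $\tilde{\boldsymbol r}_k$. Put $\epsilon_k=\max\{\|G_k'-G_k\|,\|H_k'-H_k\|\}$. By Lemma 5,
$$
\epsilon_0=\sqrt{\beta_S-\beta},\qquad \epsilon_{k+1}\le C(1+\zeta_{k+1})\,\epsilon_k.\tag{9}
$$
Thus $\epsilon_t\to0$ as $S\to\infty$. The second part of Lemma 5 completes the proof. ∎

**Remark 1.** The proof of (a) uses only that $G_t\in\mathcal G_t$ and that $B$ dominates $G_t$. Both facts remain true if the algorithm is given the limiting Bayes message, with any dither, before its first iteration. At the level of state evolution, $R_t$ is therefore the exact optimum with this warm start. When the number of iterations is unrestricted, the warm start is part of the algorithm, and $R_\infty$ is the exact optimum over all MAMP algorithms.

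**Remark 2.** The ideal errors satisfy $\langle G_t-G_i,G_t-G_j\rangle=\tau-q_{\max(i,j)}$, which is L-banded. Each denoiser in MR-MAMP computes the conditional mean of the final denoiser output $\phi(X+G_t)$ given the messages so far.

## V. The Residual Floor

In this section, we solve (7) as $t\to\infty$.

**Theorem 2 (Closed Form).** Under the assumptions of Theorem 1, $R_\infty$ is given by (1).

*Proof:* Convexity and $\psi(\beta)\ge\beta$ give $\ell\ge\psi'(\beta)>0$. The strictly convex function $\psi(q)-\beta-\ell(q-\beta)$ is nonnegative on $[\beta,\tau]$ and has exactly one zero $q_*$ there. Indeed, $q_*=\beta$ if $\psi(\beta)=\beta$, and otherwise the infimum defining $\ell$ is attained.

Hence $w=\sqrt{\max\{\ell,\psi'\}}$ is nondecreasing, equals $\sqrt\ell$ to the left of $q_*$, and equals $\sqrt{\psi'}$ to its right. For every profile,
$$
\sum_ka_k^2=\tau-\beta,\qquad \sum_kb_k^2=\psi(\tau)-\beta=\int_\beta^\tau w^2dq .
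$$
It remains to prove that $\sup\sum_ka_kb_k=\int_\beta^\tau w\,dq$, where the supremum is over profiles of all lengths.

For the upper bound, use $2a_kb_k\le w(q_{k-1})a_k^2+b_k^2/w(q_{k-1})$. Since $w$ is nondecreasing, $\sum_kw(q_{k-1})a_k^2\le\int_\beta^\tau w\,dq$. For the same reason,
$$
\sum_k\frac{b_k^2}{w(q_{k-1})}\le\frac{\psi(\beta)-\beta}{\sqrt\ell}+\int_\beta^\tau\frac{\psi'}{w}\,dq=\frac{\psi(q_*)-\beta}{\sqrt\ell}+\int_{q_*}^\tau w\,dq=\int_\beta^\tau w\,dq .
$$

For the lower bound, set $q_0=\beta$ and $q_{k+1}=\beta+(\psi(q_k)-\beta)/\ell$ for $k<n$. Then $b_k=\sqrt\ell\,a_k$ for $k\le n$, so these steps contribute $\sqrt\ell\,(q_n-\beta)$. Moreover, $q_n\uparrow q_*$ as $n\to\infty$.

Continue from $q_n$ to $\tau$ in equal steps of size $d$. Each of these steps after the first has $a_kb_k\ge d\sqrt{\psi'(q_{k-2})}$. Letting $d\to0$ and then $n\to\infty$ gives
$$
\sup\sum_ka_kb_k\ge\sqrt\ell\,(q_*-\beta)+\int_{q_*}^\tau\sqrt{\psi'}\,dq=\int_\beta^\tau w\,dq .\qquad∎
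$$

**Corollary 1 (Zero Residual).** We have $R_\infty=0$ if and only if $\psi(\tau)=\tau$ and $\Lambda\le1$.

*Proof:* If $w\equiv1$, then $\Lambda\le1$, and $\int w^2dq=\psi(\tau)-\beta$ gives $\psi(\tau)=\tau$. Conversely, these two conditions and convexity give $\psi(q)\ge q$. Then $\ell=1$ and $w\equiv1$. ∎

**Remark 3.** The variances of an SS-MAMP converge [1, Theorem 1]. If their limit is $\tau$, then its limiting residual is at least (1), whichever processors were damped. When $\Lambda>1$, its messages therefore stay away from every solution of $\boldsymbol r=T(\boldsymbol r)$, since $T$ is Lipschitz.

**Corollary 2 (Cubic Law).** Consider a family of problems with $\psi(\tau)=\tau$ and $\Lambda\downarrow1$. Suppose that $\tau-\beta$ stays in a compact subset of $(0,\infty)$, and that $\psi''(\tau-s)\to c\in(0,\infty)$ as $(\Lambda,s)\to(1,0)$. Then
$$
R_\infty\sim\frac{(\Lambda-1)^3}{12c}.
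$$

*Proof:* Put $\epsilon=\Lambda-1$. By convexity, $\psi(q)-q$ is negative only within $O(\epsilon)$ of $\tau$, where its size is $O(\epsilon^2)$. So $0\le1-\ell=O(\epsilon^2)$, and the region $\psi'\le1$ contributes $O(\epsilon^4)$ to (1). On the remaining region, the substitution $z=\psi'(q)$ gives $(c+o(1))^{-1}\int_1^\Lambda(\sqrt z-1)^2dz\sim\epsilon^3/(12c)$. ∎

## VI. Convergence Speed

Throughout this section, $\psi(\tau)=\tau$ and $c=\psi''(\tau)$.

### A. The Undamped Iteration

For comparison, we recall the calculation of [7]. Take a late BO-OAMP/VAMP message, add dither to bring its variance to $\tau$, and iterate $T$. The first two errors have covariance close to $\beta$, and hence in $(0,\tau)$.

If two errors have variance $\tau$ and covariance $q\ge0$, their images under $\mathcal T$ have covariance $\psi(q)$. The covariance of consecutive errors thus follows $q\mapsto\psi(q)$, and the residual is $2(\tau-q)$. Expanding $\psi$ at $\tau$ gives the middle column of the table in Section I-C.

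### B. The Optimal Speed

Let $\alpha\approx0.8261$ be the unique number in $(0,1)$ for which
$$
K:=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1-\alpha\sin^2\varphi}}=2\int_0^{\pi/2}\sqrt{1-\alpha\sin^2\varphi}\;d\varphi .\tag{10}
$$
This is the classical parameter of Euler's figure-eight elastica, and $K\approx2.3210$.

**Theorem 3 (Optimal Speed).** Suppose that the assumptions of Theorem 1 hold and $\psi(\tau)=\tau$.

(a) If $\Lambda<1$, then $R_t^{1/t}\to\Lambda$.

(b) If $\Lambda=1$ and $c<\infty$, then
$$
\lim_{t\to\infty}t^3R_t=\frac{2K^4}{3c}\approx\frac{19.35}{c}.
$$

*Proof:* See Appendix B. ∎

**Remark 4.** The rate in (a) is attained by the undamped iteration after a warm start of fixed length. In this sense, damping and memory are not needed at a strictly stable fixed point, even for a mismatched denoiser.

In (b), the profile built in Appendix B has weights $\zeta_k$ bounded uniformly in $t$. If $\beta_S\to\beta$ geometrically, then (9) shows that $S=O(t)$ suffices. The optimal order is then $t^{-3}$ even when the warm start is counted. We prove the constant to be sharp only when the warm start is not counted.

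## VII. An Example

Let $X=\pm1$ with equal probabilities. Let $\mu$ have mean one and variance $\kappa$, and use the matched filter $h\equiv1$. With $\nu=\pi^2/4$ and $\tau=1$, take
$$
\phi(r)=e^{\nu/2}\sin(\pi r/2).
$$
Its mean derivative is zero at every variance. A direct calculation gives
$$
\phi^{(q)}(r)=e^{\nu q/2}\sin(\pi r/2),\qquad \psi(q)=\sigma^2+\kappa\,(\cosh\nu q-1).
$$
For $0<\kappa\le0.2$, choose $\sigma^2=1-\kappa(\cosh\nu-1)>0$, so that $\psi(1)=1$. The message $\boldsymbol A^{\rm T}\boldsymbol y$ has variance $\sigma^2+\kappa<1$, and hence $\beta<\tau$.

The scalar variance recursion of $T$ has slope $\kappa\nu(1-e^{-\nu})<1/2$ at its fixed point $\tau=1$. State evolution is thus locally convergent throughout this range. In contrast,
$$
\Lambda=\kappa\nu\sinh\nu\approx14.44\,\kappa,\qquad c=\Lambda\nu\coth\nu\approx2.503\,\Lambda,
$$
so all three regimes occur.

- At $\kappa=1/(\nu\sinh\nu)\approx0.0692$, the undamped residual is asymptotic to about $1.60/t$, while $R_t\sim7.73/t^3$.
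- Slightly above this value, the undamped residual settles near $1.60(\Lambda-1)$, while $R_\infty\approx0.033(\Lambda-1)^3$.

## VIII. Conclusion

We have determined how nearly a MAMP message can solve the fixed-point equation of a given OAMP/VAMP algorithm. The answer depends only on the covariance map of that algorithm and on the Bayes-optimal variance. It is approached with a smoothed denoiser and damping of length three.

Memory does not improve the geometric rate at a strictly stable fixed point. It gains a factor of order $t^2$ at a marginal one, and it lowers but cannot remove the residual at an unstable one. The exact finite-$t$ optimum without a warm start is not determined here.

## Appendix A: Proof of Lemma 1

We use the following form of [20, Theorem 1]. Let the side information $\boldsymbol a\in\mathbb R^{N\times d}$ be independent of $\boldsymbol V$, with rows converging empirically in 2-Wasserstein distance. Let
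$$
\boldsymbol z_j=\Psi_j(\boldsymbol W)\boldsymbol u_j,\qquad \boldsymbol u_j=\varphi_j(\boldsymbol z_1,\dots,\boldsymbol z_{j-1};\boldsymbol a).
$$
Suppose that $\Psi_j$ is continuous with $\int\Psi_jd\mu=0$. Suppose also that $\varphi_j$ is $C^1$ and Lipschitz, with zero limiting mean derivative in each $z_i$. Then the rows of $(\boldsymbol z_1,\dots,\boldsymbol z_j;\boldsymbol a)$ converge in the same sense, in probability. The limits $Z_i$ are centered, jointly Gaussian and independent of the side information, and
$$
\langle Z_i,Z_j\rangle=\langle U_i,U_j\rangle\int\Psi_i\Psi_j\,d\mu,
$$
where $U_i$ is the limit of $\boldsymbol u_i$. The statement in [20] subtracts empirical traces and divergences, which tend to zero under these conditions.

We may write $\boldsymbol A^{\rm T}\boldsymbol n=\sigma\boldsymbol W^{1/2}\boldsymbol w$, with $\boldsymbol w$ standard Gaussian and independent of $\boldsymbol A$. By (3),
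$$
\boldsymbol r_t-\boldsymbol x=\sigma\boldsymbol W^{1/2}h_t(\boldsymbol W)\boldsymbol w+\sum_ip_{t,i}(\boldsymbol W)(\boldsymbol x_i-\boldsymbol x)+\sum_j\rho_{t,j}\boldsymbol\xi_j .
$$
Take $\boldsymbol x$, $\boldsymbol w$ and the dithers in use as side information. Split $\sigma\sqrt\lambda\,h_t$ into its $\mu$-mean and a centered part. Treat each product with a centered filter as one $\boldsymbol z_j$.

Inductively, Definition 1 makes each $F_i$ orthogonal to all the Gaussian limits, including that of $\boldsymbol w$. The covariances are then those of (4).

To meet the derivative conditions, mollify $\phi_t$ and subtract its mean derivatives times the $\boldsymbol z_j$. By Stein's lemma, the subtracted term is the projection onto the span of the $Z_j$. It tends to zero in $L^2$ as the mollification is removed, because $F_{t+1}$ is orthogonal to that span. Lipschitz continuity and the bound on $\boldsymbol W$ carry the approximation through finitely many iterations. ∎

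## Appendix B: Proof of Theorem 3

Put $\bar s=\tau-\beta$, $s_k=\tau-q_k$ and $\theta(s)=\tau-\psi(\tau-s)$. The function $\theta$ is concave, with $\theta(0)=0$ and $\theta'(0)=\Lambda$. On $[0,\bar s]$ we have $\theta'\ge\theta_0:=\psi'(\beta)>0$.

For $k\ge1$, the tails satisfy $\sum_{j>k}a_j^2=s_k$ and $\sum_{j>k}b_j^2=\theta(s_{k-1})$. For $k=0$, they equal $s_0$ and $\bar s$. By the triangle inequality, an optimal profile satisfies
$$
\big|\sqrt{s_0}-\sqrt{\bar s}\big|\le\sqrt{R_t},\qquad \big|\sqrt{s_k}-\sqrt{\theta(s_{k-1})}\big|\le\sqrt{R_t}.\tag{11}
$$

### A. Proof of Part (a)

Take $q_0=\beta$ and $q_k=\psi(q_{k-1})$ for $1\le k<t$. Only the last two terms of the cost are nonzero, and each is at most $\theta(s_{t-1})$. Hence $R_t\le2\bar s\Lambda^t$.

For the converse, fix $0<\Lambda_0<\Lambda$. There is $\delta\in(0,\bar s]$ such that $\theta(s)\ge\Lambda_0\min\{s,\delta\}$. Put $z_k=\sqrt{\min\{s_k,\delta\}}$. By (11),
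$$
z_0\ge\sqrt\delta-\sqrt{R_t},\qquad z_k\ge\sqrt{\Lambda_0}\,z_{k-1}-\sqrt{R_t}.
$$
Since $z_t=0$, we obtain $R_t\ge\delta(1-\sqrt{\Lambda_0})^2\Lambda_0^t$. Letting $\Lambda_0\uparrow\Lambda$ proves (a). ∎

### B. The Limiting Profile

**Lemma 6 (Critical Profile).** There is a bounded, continuous, increasing function $Y$ on $[0,\infty)$, smooth on $(0,\infty)$, with $0\le Y(z)\le Cz^{2/3}$, such that $D(z)=z^2+Y(z)$ satisfies
$$
Y'(z)=2\int_z^\infty D^{-2},\qquad \int_0^\infty\frac1D=K,\qquad \int_0^\infty Y'^2=2\int_0^\infty\frac{Y}{D^2}=\frac{4K}3 .
$$

*Proof:* For $\varphi\in[0,\pi)$, let $u=\tan(\varphi/2)$ and $\Delta=\sqrt{1-\alpha\sin^2\varphi}$. Define $D(z)$ parametrically by
$$
z=\int_0^\varphi\frac{u^2}{2\Delta}\,d\varphi=u\Delta+\int_0^\varphi\Big(\frac1{2\Delta}-\Delta\Big)d\varphi,\qquad D=u^2 .
$$
The two expressions for $z$ agree by differentiation. Put $Y=D-z^2$. The first expression gives $\int dz/D=K$ and $D'=2(1+u^2)\Delta/u$. Hence
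$$
D'^2=4(D+2-4\alpha+1/D),\qquad\text{and so}\qquad Y''=-2/D^2 .
$$
As $\varphi\to\pi$, we have $\Delta=1-O(u^{-2})$ and $D'-2u\to0$. By (10), $z-u\to0$ as well. Thus $Y'(\infty)=0$, which proves the formula for $Y'$.

Near zero, $Y\asymp z^{2/3}$ and $Y'\asymp z^{-1/3}$. At infinity, $Y'=O(z^{-3})$. The following integrations by parts therefore have no boundary terms. With $I=\int Y'^2$,
$$
I=-\int YY''=2\int\frac Y{D^2},\qquad I=-2\int zY'Y''=4\int\frac{zY'}{D^2},\qquad K=\int\frac{zD'}{D^2}.
$$
Substituting $zD'=2D-2Y+zY'$ in the last identity gives $K=2K-I+I/4$. Hence $I=4K/3$. ∎

### C. Upper Bound in Part (b)

Multiply all variances by $c/2$, which multiplies the cost by $c/2$. Then $\omega(s)=s-\theta(s)$ is increasing, and $\omega(s)\sim s^2$ as $s\to0$. The ratio $\omega(s)/s^2$ is bounded away from zero on $(0,\bar s]$. We must show that $t^3R_t\to K^4/3$.

For a large real $n$, put $y(s)=n^{-2}Y(ns)$ and $d(s)=\omega(s)+y(s)$. Define
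$$
s_0=\bar s,\qquad s_k=\max\{s_{k-1}-d(s_{k-1}),\,0\},
$$
and let $t$ be the first index with $s_t=0$. Since $d$ is increasing, each step before the last contributes at least one to $\int ds/d$. By dominated convergence,
$$
t\le1+\int_0^{\bar s}\frac{ds}{d(s)}=(K+o(1))\,n .
$$

Let $\tilde a_k=\sqrt{d(s_{k-1})}$, which equals $a_k$ for $k<t$. For $1\le k<t$, we have $\tilde a_{k+1}^2-b_{k+1}^2=y(s_k)-y(s_{k-1})$. The Cauchy–Schwarz inequality gives
$$
(\tilde a_{k+1}-b_{k+1})^2\le\frac{a_k^2}{(\tilde a_{k+1}+b_{k+1})^2}\int_{s_k}^{s_{k-1}}y'(s)^2ds.\tag{12}
$$
The fraction is at most $1/\theta_0$, because $b_{k+1}^2\ge\theta_0a_k^2$. It tends to $1/4$ uniformly over the steps for which $[ns_k,ns_{k-1}]$ meets a fixed compact subset of $(0,\infty)$, since these intervals have length $O(1/n)$. By dominated convergence and Lemma 6, the sum of (12) is at most $(K/3+o(1))n^{-3}$.

It remains to bound the end terms. At the start, $a_0=0$, $b_1^2=\omega(\bar s)>0$ and $a_1^2-b_1^2=O(n^{-2})$. At the end, $s=s_{t-1}$ satisfies
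$$
\theta_0s\le\theta(s)\le y(s)\le Cn^{-4/3}s^{2/3}.
$$
So $s$ and $d(s)$ are $O(n^{-4})$, and $a_t$, $\tilde a_t$ and $b_{t+1}$ are $O(n^{-2})$. The end terms change the square root of the cost by $O(n^{-2})$ only.

The cost is therefore at most $(K/3+o(1))n^{-3}$. As $R_t$ is nonincreasing, $\limsup t^3R_t\le K^4/3$.

For Remark 4, note that $a_{k+1}\le a_k\le b_{k+1}/\sqrt{\theta_0}$ for $k\ge1$, and that $a_1/b_1\to1$. The weights $\zeta_k$ are thus uniformly bounded.

### D. Lower Bound in Part (b)

Take an optimal profile of length $t$, and put $n=t/K$. By the upper bound, $R_t=O(n^{-3})$. Let $y_k=\theta(s_{k-1})-s_k$. Then $y_{t+1}=0$, and for $1\le k\le t$,
$$
a_k^2=\omega(s_{k-1})+y_k,\qquad a_{k+1}^2-b_{k+1}^2=y_{k+1}-y_k.\tag{13}
$$

The points $ns_k$ partition $[0,ns_0]$ into intervals of length $\delta_k=na_k^2$, and $ns_0\to\infty$ by (11). If $ns_k$ is bounded, then (11) gives $s_{k-1}=O(1/n)$ and $y_k=O(n^{-2})$, so $\delta_k=O(1/n)$. The mesh therefore tends to zero on bounded sets.

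Fix a continuous function $g$ with compact support in $(0,\infty)$ and $0\le g\le1/D$. Put $g_k=g(ns_{k-1})$. Summing $(1-n\delta_kg_k)^2/n\ge0$ over $1\le k\le t$ and using (13), we get
$$
K\ge\sum_k\delta_k\big(2g_k-g_k^2\,n^2\omega(s_{k-1})\big)-n^2\sum_k\delta_kg_k^2\,y_k.\tag{14}
$$

Let $\Gamma_j=\sum_{k\le j}\delta_kg_k^2$ and $e_j=|a_{j+1}-b_{j+1}|$. Since $\psi'\le1$, we have $b_{j+1}\le a_j$. So (13) gives $|y_j-y_{j+1}|\le e_j(2a_j+e_j)$. Summation by parts and the Cauchy–Schwarz inequality yield
$$
n^2\sum_k\delta_kg_k^2\,y_k=n^2\sum_j\Gamma_j(y_j-y_{j+1})\le2\sqrt{n^3R_t}\,\Big(\sum_j\delta_j\Gamma_j^2\Big)^{1/2}+n^2R_t\,\Gamma_t .
$$
The last term tends to zero, and the remaining sums are Riemann sums. With $C_*=\liminf n^3R_t$ and $\Gamma(z)=\int_z^\infty g^2$, inequality (14) becomes
$$
K\ge\int_0^\infty(2g-z^2g^2)\,dz-2\sqrt{C_*}\,\Big(\int_0^\infty\Gamma^2dz\Big)^{1/2}.
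$$

Now let $g\uparrow1/D$. By Lemma 6 and monotone convergence,
$$
\int2g\to2K,\qquad \int z^2g^2\to\int\frac{D-Y}{D^2}=\frac K3,\qquad \int\Gamma^2\to\frac14\int Y'^2=\frac K3 .
$$
Thus $K\ge5K/3-2\sqrt{C_*K/3}$, that is, $C_*\ge K/3$. Hence $\liminf t^3R_t\ge K^4/3$. Undoing the scaling by $c/2$ proves (b). ∎
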